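# Certifying a Domain Map Is Exponentially Easier Than Recovering It

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear domain map is identifiable when the source distribution has no linear symmetry, and Gulrajani & Hashimoto (2022) certify this property by repeatedly recovering random maps. We ask whether certification is really as hard as recovery. Suppose that the whitened third moment tensor is $\gamma$-far from every tensor with a symmetry. Then $O(d^3/\gamma^2)$ samples certify identifiability in $\mathbb R^d$, but for $\gamma\le d^{-5}$ the minimax cost of recovering the map is $2^{d+o(d)}/\gamma^2$ samples. For each odd moment of order $q\ge3$, the base of the exponential is exactly $q-1$. For distributions that are $\varepsilon$-far from symmetry in Wasserstein distance, polynomial-sample certificates still exist, while recovery costs $(\Theta(\sqrt d)/\varepsilon)^{2\lfloor d/2\rfloor+2}$ samples up to a logarithm. The lower bounds extend to target-domain prediction and to the CERTIFY procedure with any mapping algorithm.

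## 1. Introduction

Suppose we hold a certificate that two domains are related by exactly one linear map. How much more data do we need to find that map? Without target labels, uniqueness is one of the few reasons we can have to trust a learned correspondence, so we would like it to come with a usable sample size.

Gulrajani & Hashimoto (2022) reduce uniqueness to the absence of orthogonal symmetries in the whitened source distribution. They exclude symmetries in two ways. The first shows that no orthogonal map except the identity fixes the third moment tensor. The second, CERTIFY, rotates the data at random and checks that a mapping algorithm can undo the rotation. It therefore certifies uniqueness by solving the recovery problem.

This detour might appear to cost nothing. For covariance matrices, the eigenvalue gap measures both the distance to a degenerate matrix and the stability of the eigenvectors. Many numerical problems behave in the same way (Demmel, 1987).

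We show that this principle fails from the third moment onward. Consider data made of $m$ phases, with each phase correlated with twice the previous one. Third moments detect these correlations. Once the first phase is anchored, they rule out every rotation of the phases, and small errors in the moments do not change this conclusion. Now rotate phase $j$ by $\pi 2^{j-m}$. Every link of the chain is preserved and the anchor barely moves, but the last phase is reversed. A label that depends on the last phase is flipped by a map that is exponentially hard to detect.

Our results determine how large this effect can be. We give matching exponential rates for each odd moment, and then for arbitrary distributions at a given distance from symmetry.

## 2. Problem Setup

Let $d\ge2$, $m=\lfloor d/2\rfloor$ and $R=2\sqrt d$. The source distribution $P$ belongs to $\mathcal P_d$, the set of distributions with mean zero, identity covariance and support in the ball of radius $R$. We write $SP$ for the law of $SX$ when $X\sim P$. The target distribution is $T^{-1}P$ for an unknown invertible matrix $T$. We call a distribution $Q$ *symmetric* if $SQ=Q$ for some orthogonal $S\ne I$. The map $T$ is identifiable exactly when $P$ is not symmetric.

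We measure the robustness of identifiability by the size of a perturbation needed to destroy it. All tensors below are invariant under permutations of their indices, and $S\cdot M$ applies $S$ along every mode. Define

$$\operatorname{rad}(M)=\inf\{\|M-M'\|_F: S\cdot M'=M'\text{ for some orthogonal }S\neq I\},$$

$$\operatorname{rad}_W(P)=\inf\{W_1(P,Q):Q\text{ is symmetric}\},$$

where $W_1$ is the Wasserstein distance. We study the classes

$$\mathcal C_q(\gamma)=\{P\in\mathcal P_d:\operatorname{rad}(\mathbb E_PX^{\otimes q})\ge\gamma\},\qquad \mathcal C_W(\varepsilon)=\{P\in\mathcal P_d:\operatorname{rad}_W(P)\ge\varepsilon\}.$$

Only odd $q$ is of interest, since $-I$ fixes all even moments.

A test is *sound* if it accepts with probability at most $\delta$ under every symmetric distribution on $\mathbb R^d$. It *certifies* $P$ if it is sound and accepts with probability at least $1-\delta$ under $P$. Like CERTIFY, our tests take source data that is already whitened.

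An estimator *recovers* $T$ if $\|\hat TT^{-1}-I\|_{op}\le1/10$. Let $n_{\rm map}(\mathcal C)$ be the least $n$ such that some estimator, given $n$ independent samples from each domain, recovers $T$ with probability at least $2/3$ for all $P\in\mathcal C$ and all $T$.

Positive constants $c,C$ may change from line to line. They depend on $q$ in the moment results and are otherwise absolute.

## 3. Recovery Costs for Identifiable Maps

Our lower bounds come from maps that nearly preserve the inputs while changing the labels. Call an orthogonal $S$ a *$\Delta$-decoy* for $P$ if $\mathrm{KL}(SP\|P)\le\Delta$ and, for some coordinate vector $e$ and $f(x)=\operatorname{sign}\langle e,x\rangle$,

$$\|Se+e\|\le\tfrac12,\qquad P\big(f(SX)\ne f(X)\big)\ge0.99.$$

**Proposition 3.1.** *Let $S$ be a $\Delta$-decoy for $P$, and let $n+1\le1/(50\Delta)$. Suppose a learner knows $P$, $f$ and that $T\in\{I,S\}$, and sees $n$ target samples. For one choice of $T$, it recovers $T$ with probability at most $0.55$. For one choice of $T$, its expected error in predicting the target label $f(Tx)$ is at least $0.44$.*

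*Proof.* By Pinsker's inequality, $n+1$ samples from $P$ and from $S^{-1}P$ have total variation distance at most $0.1$. The two recovery events are disjoint, which gives the first claim. For the second, treat the extra sample as the test point. The two expected errors sum to at least $P(f(SX)\ne f(X))-0.1\ge0.89$. □

### 3.1. Maps identified by an odd moment

We first consider maps that are identified by a single moment tensor.

**Proposition 3.2.** *Fix an odd $q\ge3$.*

1. *A single test certifies every $P\in\mathcal C_q(\gamma)$ from $Cd^q\gamma^{-2}\log(2/\delta)$ samples.*
2. *For all sufficiently large $d$ and $0<\gamma\le d^{-5}$, some $P\in\mathcal C_q(\gamma)$ has a decoy with $\Delta\le Cd^6\gamma^2(q-1)^{-d}$.*
3. *In the same range,*
$$cd^{-6}\,\frac{(q-1)^d}{\gamma^2}\ \le\ n_{\rm map}(\mathcal C_q(\gamma))\ \le\ e^{Cd/\log d}\,\frac{(q-1)^d}{\gamma^2}.$$
*The upper bound holds whenever the class is nonempty, and is attained by moment matching.*

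*Proof.* Given in Appendices A.2 and A.3. □

The lower bound applies to all estimators, including those that use information beyond moments. The upper bound rests on the following inequality.

**Proposition 3.3.** *For every tensor $M$ of order $q\ge 3$ and every orthogonal $S$,*

$$\operatorname{rad}(M)\,\|S-I\|_{op}\le (q-1)^{d/2}e^{Cd/\log d}\,\|S\cdot M-M\|_F.$$

*Proof.* Given in Appendix A.1. □

The idea is that each large entry of $M$ imposes an approximate integer relation on the rotation angles of $S$. A positive radius forces these relations to generate the whole integer lattice. It remains to bound how much the errors grow when we solve for each angle.

### 3.2. Maps identified by the whole distribution

A distribution can be far from symmetry even when its low-order moments are uninformative. The next result covers this case uniformly in the dimension and the radius.

**Proposition 3.4.** *Let $d\ge2$ and $0<\varepsilon\le c$.*

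1. *Each $P\in\mathcal C_W(\varepsilon)$ is certified by a test, depending on $P$, that uses $Cd\varepsilon^{-2}\big(d^2\log(d/\varepsilon)+\log(1/\delta)\big)$ samples.*
2. *Some $P\in\mathcal C_W(\varepsilon)$ has a decoy with $\Delta\le(C\varepsilon/\sqrt d)^{2m+2}$.*
3. *We have*
$$(c\sqrt d/\varepsilon)^{2m+2}\ \le\ n_{\rm map}(\mathcal C_W(\varepsilon))\ \le\ (C\sqrt d/\varepsilon)^{2m+2}\log(1/\varepsilon).$$

*Proof.* Given in Appendices A.4 and A.5. □

The upper bound allows an unknown source and a general linear map. The lower bound holds for a known source and two candidate rotations.

*Remark 3.5.* For fixed $d$, estimating the entire distribution to Wasserstein accuracy $\varepsilon$ takes at most $\varepsilon^{-d}$ samples, up to logarithmic factors. Since $2m+2>d$, choosing between two rotations can take more samples than this.

## 4. Consequences for CERTIFY

CERTIFY splits its data into $\mathbf X_1,\dots,\mathbf X_k$. For each $i\ge2$ it draws a Haar orthogonal matrix $H$ and forms $A=H^{-1}\mathrm{Map}(\mathbf X_1,\mathbf X_iH^T)$. It reports the largest value of $2\sqrt d\,\|Ae_j-e_j\|$, over rounds and coordinates, as a bound on the operator distance between any symmetry and $I$. A report of $2$ or more is vacuous.

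**Proposition 4.1.** *Suppose that $P$ has a $\Delta$-decoy and each split contains at most $1/(50\Delta)$ samples. For every algorithm $\mathrm{Map}$, including one that knows $P$, the report is vacuous with probability at least $1-0.55^{k-1}$.*

*Proof.* Condition on $\mathbf X_1$, so that the rounds are independent. If a split is drawn from $SP$ instead of $P$, the law of $A$ becomes that of $SA$, because $HS$ is again Haar. Hence the laws of $A$ and $SA$ are within $0.1$ in total variation. The events $\|Ae-e\|<1/\sqrt2$ and $\|SAe-e\|<1/\sqrt2$ are disjoint, since $\|Se-e\|\ge3/2$. The first therefore has probability at most $0.55$. A nonvacuous report requires it in every round. □

With $q=3$ and $\gamma=d^{-5}$, we obtain a distribution on which CERTIFY needs $\Omega(2^d)$ samples. The same distribution has a polynomial-time certificate: check that the truncated empirical third moment is within $\gamma/2$ of its population value. With constant $\varepsilon$, Proposition 3.4 gives a larger gap, between $O(d^3\log d)$ and $(c\sqrt d)^{d}$ samples.

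## 5. Related Work

Our results connect identifiability in domain mapping with conditioning and integer linear algebra.

**Domain Mapping** The closest work is Gulrajani & Hashimoto (2022), from which we take the problem, the use of odd moments, and CERTIFY. Their tensor condition is stated through CP decompositions. We work with its conclusion, that no nontrivial orthogonal map fixes the tensor, and make no claim about the CP decompositions of our examples. Syrota et al. (2026) prove generic identifiability and consistency for isometric alignment, leaving rates open. Xu & Kanan (2026) study nearly cost-free relabelings of finite stimulus sets. Xiao et al. (2026) analyze a planar ICA model whose rotation is identifiable but hard to estimate. Our bounds hold the distance from every symmetric model fixed and determine the worst case.

**Distance to Symmetry** Measuring asymmetry by the distance to a symmetric object goes back to Erdős & Rényi (1963) for graphs and Zabrodsky et al. (1995) for shapes. Demmel (1987) relates condition numbers to distances from ill-posed problems, and Ovsjanikov et al. (2011) propose a condition number for shape matching.

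**Sparse Integer Relations** Exponential ill-conditioning from short integer relations is a known phenomenon. Franks & Reichenbach (2021) use it to obtain exponentially small margins in tensor scaling. Freitas et al. (2012) prove a sharp $b^{r-1}$ bound on ratios of nonzero coordinates in a suitable real solution of a system with $r$ unknowns and rows of $\ell_1$ norm at most $b+1$. Borosh et al. (1989) bound integer solutions by minors, which here can reach $(b+1)^r$. Lemma A.1 obtains the base $b$ for integer representations.

## 6. Conclusions

We asked whether certifying a domain map is as hard as recovering it, and found an exponential gap that already appears at the third moment. A guarantee on target error must therefore control approximate symmetries directly, since distance from exact symmetry gives only an exponentially weak bound on them.

Our bounds are worst-case and concern samples; the general tests and estimators are not claimed to run in polynomial time. A factor $e^{O(d/\log d)}$ remains in Proposition 3.2, and the constant in the base and one logarithm remain in Proposition 3.4.

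## A. Proofs

We give a coordinate plane the complex coordinate $z=(x_1+ix_2)/\sqrt2$. The change of variables $(x_1,x_2)\mapsto(z,\bar z)$ is unitary. In such coordinates, the entries $M[u]$ of a tensor are indexed by monomials $u$ of degree $q$, each repeated once per ordering of its factors. We have $(S\cdot M)[u]=M[u\circ S]$ and $M[\bar u]=\overline{M[u]}$. For a moment tensor, $M[u]=\mathbb E\,u(X)$. Throughout, $b=q-1$.

Both lower bounds use the set

$$\mathcal A=\{(z_1,\dots,z_m,y):|z_j|=1,\ y=\pm1\}\subset\mathbb R^d,$$

with the real coordinate $y$ omitted when $d$ is even. Its points have norm $\sqrt d$, and its uniform distribution lies in $\mathcal P_d$. It is a group under coordinatewise multiplication, and its elements act on $\mathbb R^d$ as orthogonal matrices. The Euclidean distance between two elements equals the Frobenius distance between their matrices.

### A.1. Proof of Proposition 3.3

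**Lemma A.1.** *Suppose $\Omega\subset\mathbb Z^r$ generates $\mathbb Z^r$ and $\|w\|_1\le q$ for all $w\in\Omega$. Then each coordinate vector is an integer combination $\sum_w n_ww$ with $\sum_w|n_w|\le b^re^{Cr/\log(r+1)}$.*

*Proof.* We first bound determinants. Take a nonsingular integer matrix whose rows have $\ell_1$ norm at most $q$. Permute its rows and columns into block lower triangular form with fully indecomposable diagonal blocks. This means that a block of size $l$ has no $(l-t)\times t$ zero submatrix for $1\le t<l$. Call a block *closed* if its rows vanish outside it.

Every proper square submatrix of a block has a row of norm at most $b$, because some retained row meets a deleted column. Laplace expansion and induction bound each proper minor of size $t$ by $b^t$. One more expansion bounds the absolute determinant of a block by $qb^{l-1}$, and by $b^l$ if the block is not closed.

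Now choose $r$ vectors of $\Omega$ as the rows of a matrix $B$ with maximal $|\det B|$. Let $\nu$ be the least positive integer for which $\nu B^{-1}$ is integral. Placing the closed blocks first gives

$$B=\begin{pmatrix}B_0&0\\ *&B_1\end{pmatrix},$$

where $B_0$ is the direct sum of the closed blocks. By the block inverse formula, $\nu$ divides $\det B_1$ times the least common multiple of the closed determinants.

Closed determinants of absolute value at most $\sqrt r$ contribute at most $\lfloor\sqrt r\rfloor!$ to this multiple. Every other closed block has size at least $c\log (r+1)$, so there are at most $Cr/\log(r+1)$ of them. Each costs a factor $q/b$ beyond $b^l$. Thus $\nu\le b^re^{Cr/\log(r+1)}$.

Next, each entry of $B^{-1}$ equals $\pm\det B'/\det B$, where $B'$ has one row replaced by a coordinate vector. If $B'$ is nonsingular, decompose it as above. Its closed blocks that avoid the new row consist of rows of $B$, so the product of their determinants divides $\det B$. At most one remaining block is closed. Hence every entry of $B^{-1}$ is at most $qb^r$ in absolute value.

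Finally, take any integer representation of $e_j$ and reduce its coefficients modulo $\nu$. This gives

$$e_j=\sum_w n'_ww+vB,\qquad 0\le n'_w<\nu,\quad v\in\mathbb Z^r.$$

Cramer's rule and the maximality of $|\det B|$ give $\|wB^{-1}\|_\infty\le1$ for $w\in\Omega$. Therefore $\|v\|_\infty\le qb^r+\nu|\Omega|$. Since $|\Omega|\le(2r+1)^q$, the lemma follows. □

*Proof of Proposition 3.3.* Put $\gamma=\operatorname{rad}(M)$ and $\eta=\|S\cdot M-M\|_F$. We may assume both are positive. Decompose $S$ into planar rotations and at most two blocks equal to $\pm1$, pairing equal real eigenvalues where possible. There are $r\le d/2+1$ blocks. Write their angles as $2\pi\theta$ with $\theta\in(\mathbb R/\mathbb Z)^r$.

In the corresponding coordinates, $S$ multiplies each entry of $M$ by $e^{2\pi i\langle w,\theta\rangle}$, where the exponent vector $w$ of the entry satisfies $\|w\|_1\le q$. Set

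$$\Omega=\{w\in\mathbb Z^r:\|w\|_1\le q,\ |e^{2\pi i\langle w,\theta\rangle}-1|\le2\eta/\gamma\}.$$

Let $M'$ retain only the entries with $w\in\Omega$. It is a real tensor because $\Omega=-\Omega$, and $\|M-M'\|_F\le\gamma/2$.

Suppose $\Omega$ does not generate $\mathbb Z^r$. Then some nonzero $\phi\in(\mathbb R/\mathbb Z)^r$ annihilates it. For each one-dimensional block $j$ we have $2e_j\in\Omega$, so $\phi_j\in\{0,1/2\}$. The angles $2\pi\phi$ thus define a nontrivial orthogonal map fixing $M'$, contrary to the definition of $\gamma$.

So Lemma A.1 applies. A representation $e_j=\sum n_ww$ gives $|e^{2\pi i\theta_j}-1|\le(2\eta/\gamma)\sum|n_w|$, and maximizing over $j$ proves the claim. □

### A.2. Proof of Proposition 3.2: upper bounds

**Certification.** Replace every sample of norm greater than $R$ by zero. This preserves symmetries and does not affect distributions in $\mathcal P_d$. Accept if the empirical tensor satisfies $\operatorname{rad}(\hat M)>\gamma/2$. If $M$ is the truncated population moment, then $\mathbb E\|\hat M-M\|_F\le R^q/\sqrt n$. At the stated sample size, the bounded differences inequality gives $\|\hat M-M\|_F<\gamma/2$ with probability at least $1-\delta$. Both requirements follow because $\operatorname{rad}$ is 1-Lipschitz.

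**Reduction to orthogonal maps.** Let $K$ be the inverse square root of the empirical second moment of half the target sample. Then $KT^{-1}=U\hat\Sigma^{-1/2}$, where $U$ is orthogonal and $\hat\Sigma$ is the empirical second moment of the corresponding points $TX^t_i\sim P$. We have $\mathbb E\|\hat\Sigma-I\|_F^2\le Cd^2/n$. For $n\ge Cd^2$ it follows that $\|\hat\Sigma^{-1/2}-I\|_{op}\le Cd/\sqrt n$ with probability at least $0.99$.

Condition on this half and apply $K$ to the other half. The resulting points are within $Cd^{3/2}/\sqrt n$ of independent samples from $UP$. If an orthogonal $\hat U$ satisfies $\|\hat U-U\|_{op}\le1/20$, then $\hat T=\hat U^{-1}K$ recovers $T$.

**Recovery.** Let $\hat M_s$ and $\hat M_t$ be the empirical tensors of the source and transformed target samples. Choose an orthogonal $\hat U$ minimizing $\|\hat U\cdot\hat M_s-\hat M_t\|_F$. With probability at least $0.9$, the two tensors are within $Cd^{q/2+1}/\sqrt n$ of $M$ and $U\cdot M$. A bound of the same order then holds for $\|(U^{-1}\hat U)\cdot M-M\|_F$. Proposition 3.3 gives $\|\hat U-U\|_{op}\le1/20$ at the stated sample size. This size exceeds $Cd^2$ because $\gamma\le\|M\|_F\le R^q$. □

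### A.3. Proof of Proposition 3.2: lower bound

**Construction.** Let $m\ge5$. For $\beta>0$ and a small constant $\kappa=\kappa(q)$, list the following monomials and coefficients:

| Monomial $u$ | Coefficient $c_u$ |
|---|---|
| $z_j^b\bar z_{j+1}$, for $1\le j<m$ | $\beta\sqrt{m+j}$ |
| $z_1^{b-1}z_2z_3$ | $\kappa\beta$ |
| $z_1^{b-1}z_4z_5$ | $i\kappa\beta$ |
| $yz_2^{b-1}z_5$, if $d$ is odd | $\kappa\beta$ |

We call the first row the *chain* and the others the *anchors*. Let $P$ have density $p=1+2\operatorname{Re}\sum_u\bar c_uu$ with respect to the uniform distribution on $\mathcal A$. If $\beta\le cd^{-3/2}$, then $p\ge1/2$.

Orthogonality of characters gives $P\in\mathcal P_d$. Since $q$ is odd, it also shows that the only nonzero entries of $M=\mathbb E X^{\otimes q}$ are $M[u]=c_u$ and their conjugates. In particular, $\|M\|_F\le C\beta d$.

**Symmetries of nearby tensors preserve the planes.** Let $G(M)=M_{(1)}M_{(1)}^T$, where $M_{(1)}$ is the $d\times d^{q-1}$ flattening. No two distinct monomials among the listed ones and their conjugates share $q-1$ factors. Hence $G(M)$ is diagonal in complex coordinates and scalar on each plane.

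In units of $\beta^2$, the chain contributes $b(m+1)$ on plane $1$, $q(m+j)-1$ on plane $j$ for $1<j<m$, $2m-1$ on plane $m$, and $0$ on the $y$-axis. These numbers are at least $3$ apart. The anchors contribute at most $C\kappa^2\le1$. Thus the planes and the axis are eigenspaces, with projections $E_j$ and eigenvalue gaps at least $2\beta^2$.

Suppose $\|M'-M\|_F\le\tau\beta d^{-3}$ for a sufficiently small $\tau=\tau(q)$. Then $\|G(M')-G(M)\|_{op}\le C\tau\beta^2d^{-2}$. By the Weyl and Davis–Kahan inequalities, the corresponding spectral projections of $G(M')$ satisfy $\|E'_j-E_j\|_{op}\le C\tau d^{-2}$. The orthogonal polar factor $U$ of $\sum_jE_jE_j'$ satisfies $UE'_j=E_jU$ and $\|U-I\|_{op}\le C\tau/d$. Consequently $M''=U\cdot M'$ obeys

$$\|M''-M\|_F\le C\tau\beta. \tag{1}$$

Any orthogonal $g$ fixing $M''$ commutes with $G(M'')$ and hence with every $E_j$. It therefore sends $y$ to $\pm y$, and each $z_j$ to $\zeta_jz_j$ or $\zeta_j\bar z_j$ with $|\zeta_j|=1$.

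**Every such symmetry is trivial.** If $g$ conjugated exactly one of two adjacent planes, it would send a chain monomial to a multiple of a monomial on which $M$ vanishes. This contradicts (1). So $g$ conjugates all planes or none. Put

$$k_1=b^2+2b-1,\qquad k_2=b^4+b^3+b-1.$$

The number $k_1$ is odd. The identities $k_2=(b^2-b+3)k_1-2(3b-1)$ and $9k_1=(3b-1)(3b+7)-2$ then show that $\gcd(k_1,k_2)=1$.

Suppose no plane is conjugated. By (1), $M''[u]\ne0$ for each listed $u$, so $u\circ g=u$ exactly. The chain gives $\zeta_{j+1}=\zeta_j^b$, and the first two anchors give $\zeta_1^{k_1}=\zeta_1^{k_2}=1$. All $\zeta_j$ are therefore $1$, and the last anchor fixes $y$. Thus $g=I$.

Suppose all planes are conjugated. Then $u(\zeta)=M''[u]/\overline{M''[u]}$ for each listed $u$ that does not involve $y$. Applying (1) to the first four links and the first two anchors gives

$$|\zeta_1^{k_1}-1|\le C\tau,\qquad|\zeta_1^{k_2}+1|\le C\tau.$$

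Since $k_1$ is odd, $\zeta_1^{k_1k_2}$ is within $C\tau$ of both $1$ and $-1$. This is impossible for small $\tau$.

Thus $M''$, and hence $M'$, has no nontrivial symmetry. We have proved $\operatorname{rad}(M)\ge\tau\beta d^{-3}$. Take $\beta=d^3\gamma/\tau$, which is allowed when $\gamma\le d^{-5}$ and $d$ is large.

**The decoy.** Let $S$ fix $y$ and multiply $z_j$ by $\exp(i\pi b^{j-m})$. It fixes each chain monomial and changes each anchor monomial by at most $Cb^{-m}$. Bounding KL divergence by $\chi^2$ divergence,

$$\mathrm{KL}(SP\|P)\le2\sup|p\circ S^{-1}-p|^2\le C\beta^2b^{-2m}\le Cd^6\gamma^2b^{-d}.$$

Moreover, $S$ negates plane $m$, so it is a decoy. Proposition 3.1 gives the lower bound on $n_{\rm map}$. □

### A.4. Proof of Proposition 3.4: upper bounds

Averaging $P$ over a nontrivial compact group $G\subset O(d)$ produces a symmetric distribution. Convexity of $W_1$ therefore gives

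$$\max_{S\in G}W_1(P,SP)\ge\varepsilon. \tag{2}$$

Fix an operator-norm net $\mathcal V$ of $O(d)$ with radius $\varepsilon/(16R)$ and size at most $(CR/\varepsilon)^{d^2}$.

**Certification.** Truncate samples as in Appendix A.2. For $V\in\mathcal V$, Kantorovich duality gives a 1-Lipschitz $f_V$ such that $g_V=f_V-f_V\circ V$ has mean $W_1(P,VP)$ under $P$. Accept if the empirical mean of every $g_V$ is within $\varepsilon/4$ of $\mathbb E_Pg_V$.

Let $Q$ be a truncated symmetric distribution. Apply (2) to its symmetry group, and take $V\in\mathcal V$ nearest to a maximizer. Then $\mathbb E_Pg_V\ge15\varepsilon/16$, whereas $|\mathbb E_Qg_V|\le\varepsilon/16$. Since $|g_V|\le2R$ on the ball, Hoeffding's inequality and a union bound prove part 1.

For recovery, we use Dirichlet's approximation argument to pass from finite groups to individual maps.

**Lemma A.2.** *Let $\ell:O(d)\to[0,\infty)$ be 1-Lipschitz in Frobenius norm, with $\ell(SS')\le\ell(S)+\ell(S')$. Suppose its maximum on every nontrivial finite subgroup is at least $\varepsilon/2$. Then $\|S-I\|_F>\varepsilon/4$ implies $\ell(S)\ge\varepsilon(c\varepsilon/\sqrt d)^m$.*

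*Proof.* Write $S$ as $r\le m$ planar rotations with angles $2\pi\theta$, together with blocks $\pm1$. Put $u=\varepsilon/40$. A ball of radius $u/2$ in $(\mathbb R/\mathbb Z)^r$ has volume at least $(u/\sqrt d)^m$. The pigeonhole principle, applied to multiples of $2\theta$, gives a positive even $N\le2(\sqrt d/u)^m$ and $v\in\mathbb Z^r$ with $\|N\theta-v\|\le u$.

Replace $\theta$ by $v/N$ to obtain $S_0$. Then $S_0^N=I$, and

$$\|S^j-S_0^j\|_F\le2\pi\sqrt2\,u\le\varepsilon/4\qquad(1\le j\le N).$$

In particular $S_0\ne I$, so $\ell(S_0^j)\ge\varepsilon/2$ for some such $j$. It follows that $N\ell(S)\ge\ell(S^j)\ge\varepsilon/4$. □

**Recovery.** Let $\tilde P$ be the empirical distribution of half the source sample. The covering bound of Boissard & Le Gouic (2014), specialized to the ball of radius $R$, states that for $0<t<R$,

$$\mathbb E\,W_1(\tilde P,P)\le C\Big(t+n^{-1/2}\int_t^R(3R/v)^{d/2}\,dv\Big).$$

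The integral is at most $t(3R/t)^{d/2}\log(R/t)$. Taking $t=c\varepsilon$, we obtain $W_1(\tilde P,P)\le\varepsilon/16$ with probability at least $0.99$ once $n\ge(CR/\varepsilon)^{d+1}$. This fits our budget because $d+1\le2m+2$.

For $V\in\mathcal V$, now choose $f_V$ to attain $W_1(\tilde P,V\tilde P)$, with $f_V(0)=0$. Define

$$D(Q,Q')=\sup_{V\in\mathcal V,\ H\in O(d)}|\mathbb E_Qf_V(HX)-\mathbb E_{Q'}f_V(HX)|,\qquad\ell(S)=D(P,SP).$$

The pseudometric $D$ is orthogonally invariant and at most $W_1$. Since $P$ is whitened, $W_1(SP,S'P)\le\|S-S'\|_F$. Thus $\ell$ is subadditive and 1-Lipschitz. Comparing $S$ with its nearest net point gives $\ell(S)\ge W_1(P,SP)-6\varepsilon/16$. By (2), Lemma A.2 applies.

Reduce to an orthogonal map $U$ as in Appendix A.2. Let $\hat P_s,\hat P_t$ be the empirical distributions of the unused source and transformed target points, and choose $\hat U$ minimizing $D(\hat U\hat P_s,\hat P_t)$. On the ball, the functions defining $D$ are bounded by $R$ and have a uniform $R/\sqrt n$-net of size $|\mathcal V|(C\sqrt n)^{d^2}$. Hoeffding's inequality and the minimizing property of $\hat U$ give, with overall probability at least $0.9$,

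$$\ell(U^{-1}\hat U)\le Cd^{3/2}\sqrt{\log(nd/\varepsilon)/n}.$$

For $n=(C\sqrt d/\varepsilon)^{2m+2}\log(1/\varepsilon)$, this is below the bound in Lemma A.2, since powers of $d$ are absorbed by $C^m$. Hence $\|\hat U-U\|_F\le\varepsilon/4\le1/20$. □

### A.5. Proof of Proposition 3.4: lower bound

We will place $P$ on a large, well-separated cyclic subgroup of $\mathcal A$ and give it slowly varying weights. A *signed permutation* is a map that permutes the $z_j$, conjugates some of them, and fixes $y$. Let $s>0$ be smaller than a suitable absolute constant.

**Lemma A.3.** *The torus $\{|z_j|=1\}$ has a subgroup $\Gamma_0$ of odd prime order $N\ge(c\sqrt d/s)^m$ such that:*

1. *no character $z^w$ with $0<\|w\|_1\le16$ is trivial on $\Gamma_0$;*
2. *distinct elements of $\Gamma_0$ are more than $s$ apart;*
3. *the only signed permutations preserving $\Gamma_0$ are $z\mapsto z$ and $z\mapsto\bar z$.*

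*Proof.* For $m=1$, take the $N$th roots of unity for a prime $N\in[1/s,2/s]$. For $m\ge2$, put $L=c_0\sqrt m/s$ and take a prime $N\in[L^m,2L^m]$. Draw $a$ uniformly from $\mathbb Z_N^m$, and let $\Gamma_0$ be generated by $(e^{2\pi ia_k/N})_k$.

Property 1 fails with probability at most $(2m+1)^{16}/N$. For property 2, note that $ja$ is uniform for each nonzero $j\in\mathbb Z_N$. If its image is within $s$ of the identity, it has an integer representative of norm at most $sN$. Since $sN\ge\sqrt m$, comparison with the volume of a ball bounds the number of such vectors by $(CsN/\sqrt m)^m$. The failure probability is therefore at most $N(Cs/\sqrt m)^m\le2(Cc_0)^m$.

A signed permutation preserving $\Gamma_0$ sends $a$ to some $ja$. Its first two coordinates give $a_1a_l=\pm a_2a_k$, where $k,l$ are the indices moved to positions $1,2$. Unless $(k,l)=(1,2)$, this is a nonzero quadratic equation over $\mathbb Z_N$. All these events together have probability at most $4m^2/N$. If $(k,l)=(1,2)$, property 1 forces $j=\pm1$ and then forces the map to be one of the two stated.

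Choosing $c_0$ small, and then $s$ small, makes the total failure probability less than one for every $m$. □

Let $\Gamma=\Gamma_0$ for even $d$ and $\Gamma=\Gamma_0\times\{\pm1\}$ for odd $d$. Let $\mu$ be uniform on $\Gamma$. By property 1, $\mu$ agrees with the uniform distribution on $\mathcal A$ on all polynomials of degree at most $16$ in $z,\bar z$.

**Lemma A.4.** *If $S$ is orthogonal and $\mathbb E_\mu\operatorname{dist}(SX,\mathcal A)\le\eta\le c$, then $\|S-g\|_F\le C\eta$ for a map $g(x)=t\,w(x)$, where $t\in\mathcal A$ and $w$ is a signed permutation.*

*Proof.* Let $S_j$ be the $j$th pair of rows of $S$. Set $\Pi_j=S_j^TS_j$, $p_j(x)=x^T\Pi_jx-2$ and $\alpha_j^2=\mathbb E_\mu p_j^2$.

Trigonometric polynomials of total degree at most two on a product of circles and signs satisfy $\|p\|_4\le3\|p\|_2$ (Bonami, 1970; Weissler, 1980). By moment matching this holds for $p_j$ under $\mu$. The Paley–Zygmund and Cauchy–Schwarz inequalities now give

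$$c\alpha_j\le(\mathbb E|p_j|^{1/2})^2\le2\sqrt2\;\mathbb E\big|\|S_jX\|-\sqrt2\big|.$$

Since $\operatorname{dist}(Sx,\mathcal A)^2\ge\sum_j(\|S_jx\|-\sqrt2)^2$, Jensen's inequality yields $\|\alpha\|_2\le C\eta$.

Let $D_j$ be the Frobenius projection of $\Pi_j$ onto the block diagonal matrices that are scalar on each coordinate plane and on the $y$-axis. On $\mathcal A$ we have $p_j=x^T(\Pi_j-D_j)x$. A diagonal block contributes its squared Frobenius norm to $\mathbb Ep_j^2$, and an off-diagonal block contributes twice its squared norm. Thus $\|\Pi_j-D_j\|_F\le\alpha_j$.

By the Hoffman–Wielandt inequality, rounding the eigenvalues of $D_j$ gives a rank-two projection within $\alpha_j$ of $D_j$. It is a sum of coordinate blocks, so it is the projection $E_{\pi(j)}$ onto a single plane. Hence $\|\Pi_j-E_{\pi(j)}\|_F\le2\alpha_j$. The $\Pi_j$ are mutually orthogonal, so $\pi$ is a permutation.

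The matrix $S_jE_{\pi(j)}$ is within $2\alpha_j$ of $S_j$. Replacing its two singular values by $1$ moves it by at most another $2\alpha_j$. This defines the first $2m$ rows of $g$ with total error at most $4\|\alpha\|_2$. If $d$ is odd, orthogonality places the last row of $S$ within $C\|\alpha\|_2$ of $\pm e_d$. □

**Construction.** Let $\chi=yz_1^4$, omitting $y$ for even $d$. This character is injective on $\Gamma$. Define

$$P=(1+sh)\,\mu,\qquad h=\operatorname{Re}\chi+\operatorname{Im}\chi^2.$$

Then $P\ge\mu/2$. Moment matching gives $P\in\mathcal P_d$, $\mathbb E_P\chi=s/2$ and $\mathbb E_P\chi^2=is/2$.

**The radius is at least $cs$.** Suppose that $Q$ has a nontrivial symmetry group $G\subset O(d)$ and that $W_1(P,Q)\le\eta=c_1s$, for a sufficiently small absolute $c_1$. We will use the fact that every nontrivial group of orthogonal matrices contains an element at operator distance at least $1$ from $I$.

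For $S\in G$ we have $W_1(P,SP)\le2\eta$, so $\mathbb E_\mu\operatorname{dist}(SX,\Gamma)\le4\eta$. Let $g(x)=t\,w(x)$ be given by Lemma A.4. Then $\mathbb E_\mu\operatorname{dist}(gX,\Gamma)\le C\eta$. By Markov's inequality, more than half the points $x\in\Gamma$ satisfy $\operatorname{dist}(gx,\Gamma)\le\rho$, where $\rho=C\eta$.

Every $x\in\Gamma$ is a quotient of two such points. Therefore $w(x)$ is within $2\rho$ of some $\phi(x)\in\Gamma$. Since $6\rho<s$, separation makes $\phi$ a homomorphism. The homomorphism $x\mapsto w(x)\phi(x)^{-1}$ has image within $2\rho$ of the identity, so it is trivial. Thus $w$ preserves $\Gamma$, and $\operatorname{dist}(t,\Gamma)\le\rho$.

By property 3, each $S\in G$ is now within $C\eta$ in Frobenius norm of an element $\psi(S)$ of the group

$$\mathcal D=\{x\mapsto tx,\ x\mapsto t\bar x:\ t\in\Gamma\}.$$

Distinct elements of $\mathcal D$ are more than $s$ apart, so $\psi$ is a homomorphism. Its kernel lies within $C\eta$ of $I$ and is trivial. Hence $\psi(G)$ is nontrivial, and

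$$W_1(P,gP)\le C\eta\qquad\text{for all }g\in\psi(G). \tag{3}$$

If $\psi(G)$ contains a nontrivial map $x\mapsto tx$, then after taking a power we may assume $|\chi(t)-1|\ge1$. This map changes $\mathbb E\chi$ by at least $s/2$. Otherwise $\psi(G)$ contains a map $x\mapsto t\bar x$. With $\zeta=\chi(t)$, this changes $\mathbb E\chi$ by $s|\zeta-1|/2$ and $\mathbb E\chi^2$ by $s|\zeta^2+1|/2$. One of these is at least $s/3$, because $|\zeta^2+1|\ge2-2|\zeta-1|$.

Both $\chi$ and $\chi^2$ are 8-Lipschitz on $\mathcal A$. In either case, some $g\in\psi(G)$ has $W_1(P,gP)\ge s/24$, contradicting (3). Thus $\operatorname{rad}_W(P)\ge c_1s$, and we take $s=\varepsilon/c_1$.

**The decoy.** The coordinate $z_1$ takes every $N$th root of unity on $\Gamma_0$. Since $N$ is odd, some $t\in\Gamma_0$ has $z_1(t)=-e^{i\pi/N}$. Let $S$ be multiplication by $t$, fixing $y$. It preserves $\mu$, and $\chi(t)=e^{4\pi i/N}$. Hence $|h\circ S^{-1}-h|\le12\pi/N$ and

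$$\mathrm{KL}(SP\|P)\le2(12\pi s/N)^2\le(C\varepsilon/\sqrt d)^{2m+2}.$$

Finally, $\|Se_1+e_1\|\le\pi/N$, and $S$ reverses the sign of the first coordinate outside a set of probability $C/N$. For small $s$ it is therefore a decoy. Proposition 3.1 completes the proof. □
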